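\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{obe}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\gap}{\mathcal{G}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\title{\bf A free surface criterion and the sharp duality gap\\ for non-linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the concave dual problem generated by all null Lagrangians for the mixed problem of three-dimensional non-linear elasticity. For a small regular equilibrium with a traction-free surface, we prove that there is no duality gap if and only if the stress is positive semidefinite on that surface. No sign condition is needed inside the body.

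Under surface compression the gap has exact order $\varepsilon^{7/2}$, where $\varepsilon$ is the size of the displacement and the energy is of order $\varepsilon^2$. For square integrable loads the principle is asymptotically exact as the loads tend to zero. The main tool is a geometric rigidity estimate proved entirely by pointwise inequalities.
\end{abstract}

\section{Introduction}

We begin with the primal problem. An elastic body occupies a bounded, connected, open set $\Omega\subset\R^3$ with smooth boundary $\Gamma$ and outward normal $\n$. It is clamped on a non-empty relatively open set $\Gamma_0\subset\Gamma$, whose relative boundary is Lipschitz or empty. We assume that $\Gamma_1=\Gamma\setminus\Gamma_0$ is non-empty. The loads are $f\in L^2(\Omega;\R^3)$ and $\hat f\in L^2(\Gamma_1;\R^3)$. On
$$U=\{u\in W^{1,4}(\Omega;\R^3)\;:\;u=0\text{ on }\Gamma_0\}$$
we consider the energy
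\begin{equation}
J(u)=\int_\Omega W(I+\nabla u)\,dx-\int_\Omega f\cdot u\,dx-\int_{\Gamma_1}\hat f\cdot u\,d\Gamma .
\end{equation}
The Borel function $W:\R^{3\times3}\to[0,+\infty]$ is of class $C^2$ near $SO(3)$, with $W(I)=0$ and $W(RF)=W(F)$ for $R\in SO(3)$. We also assume that, for some $c>0$,
\begin{equation}\label{coer}
W(I+G)\ge c\,D(G),\qquad D(G)=\dist^2(I+G,SO(3))+|\cof(I+G)-(I+G)|^2 .
\end{equation}
The model case is the orientation preserving Saint Venant--Kirchhoff material, with $\lambda,\mu>0$:
\begin{equation}\label{svk}
W(F)=\frac\lambda2(\tr E)^2+\mu|E|^2\ \text{ if }\det F>0,\qquad E=\frac12(F^TF-I),
\end{equation}
and $W(F)=+\infty$ otherwise. The polyconvex Ciarlet--Geymonat energies \cite{Ci} are covered as well.

The associated boundary value problem is
\begin{equation}\label{bvp}
\left\{\begin{array}{ll}
\dv DW(I+\nabla u)+f=0,&\text{in }\Omega,\\
u=0,&\text{on }\Gamma_0,\\
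DW(I+\nabla u)\,\n=\hat f,&\text{on }\Gamma_1.
\end{array}\right.
\end{equation}
Our question is which solutions of \eqref{bvp} can be recognized as minimizers by a concave principle of complementary energy type, and how much such a principle loses when it fails.

\begin{obe}
The search for a complementary energy at finite strain has a long history, see \cite{Zu,FV,Ko}. The convex analysis approach gives a maximum principle without gap when the stress is positive semidefinite throughout the body \cite{GS,GNRT}. Our starting point is the work of Botelho \cite{Bo}, who asks for a concave principle for \eqref{bvp} which tolerates an indefinite stress $\sigma$, and proposes to work with $\sigma+KI$ for a constant $K>0$. We do not use the theorem stated there, whose formula for the conjugate functional is valid only for symmetric stress arguments. Remarks \ref{local} and \ref{Kd} explain how much of that proposal can be realized.

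If the orientation constraint is dropped from \eqref{svk}, the relaxed energy is convex \cite{LR}. Henrion, Korda, Kru\v z\'ik and Sehnalov\'a \cite{HKKS} use this to prove that a convex relaxation has no gap. That relaxed material carries no compression, and \eqref{coer} excludes it. The dual functionals of \cite{SGA} have a different purpose, namely to generate solutions of the equations.

Null Lagrangians were used to prove minimality in elasticity by Sivaloganathan \cite{Si}. They handle small compressive stresses when the whole boundary is prescribed \cite{Zh,CDKM}. Optimization over such lower bounds appears as the pointwise dual relaxation of \cite{CBFG,FT} and, with all minors included, as the lifting to currents of \cite{MC}. Examples of gaps for the former relaxation, with specially chosen integrands, are given in \cite{FT,KR}. That a free boundary restricts the available null Lagrangians is known from \cite{KKK}, see also \cite{BM}.

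Thus the dual functional below is not new. What is new, to our knowledge, is its exactness under compression in the mixed problem, the necessary and sufficient criterion, and the order of the gap. Proposition \ref{rig} is a pointwise counterpart of the rigidity estimates of Kohn \cite{Kn} and of Friesecke, James and M\"uller \cite{FJM}. From \cite{FJM} we borrow the use of $\cof F-F$.
\end{obe}

\section{The main duality principle}

We first fix the notation. A \emph{flux} is a vector function of $(x,u,G)\in\overline\Omega\times\R^3\times\R^{3\times3}$ of the form
$$V(x,u,G)=A(x,u)+\sum_{l=1}^3B_l(x,u)\times G^Te_l+(\cof G)^T\psi(x,u),$$
with $A,B_l,\psi$ of class $C^1$. Equivalently, a flux is a $2$-form $\beta$ with $C^1$ coefficients on $\overline\Omega\times\R^3$, and $V(x,v,\nabla v)$ represents the pull-back of $\beta$ by $x\mapsto(x,v(x))$. There is a continuous function $\Div V$, representing $d\beta$, such that
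$$\dv\,[V(x,v,\nabla v)]=(\Div V)(x,v,\nabla v)\quad\text{for all smooth }v.$$
These are the first order null Lagrangians \cite{OS}. On $\Gamma$, the quantity $V\cdot\n$ depends on $G$ only through its tangential part.

The dual functional, with values in $[-\infty,+\infty)$, is
\begin{eqnarray}\label{dual}
J^*(V)&=&\int_\Omega\inf_{u,G}\{W(I+G)-f\cdot u-\Div V\}\,dx\nonumber\\
&&+\int_{\Gamma_1}\inf_{u,G}\{V\cdot\n-\hat f\cdot u\}\,d\Gamma+\int_{\Gamma_0}V(x,0,0)\cdot\n\,d\Gamma .
\end{eqnarray}
If $P$ is a $C^1$ stress field in equilibrium with the loads, $J^*(P^Tu)$ is minus the classical complementary energy. Further pointwise Legendre transforms only estimate the infima in \eqref{dual} from below. In this sense $\sup J^*$ is the best lower bound obtainable from the divergence theorem and pointwise inequalities in $(x,u,\nabla u)$.

A \emph{regular equilibrium} is a solution $u_0\in C^2(\overline\Omega;\R^3)$ of \eqref{bvp} such that $F_0=I+\nabla u_0$ has positive determinant and $W$ is $C^2$ near $F_0(\overline\Omega)$. For smooth $W$ and small smooth loads, these exist by the implicit function theorem when $\overline\Gamma_0\cap\Gamma_1=\emptyset$, see \cite{Ci}. We write
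$$P_0=DW(F_0),\qquad\sigma=F_0^{-1}P_0,\qquad\tau=P_0F_0^T .$$
The tensors $\sigma$ and $\tau$ are symmetric. On $\Gamma_1$, let $m=F_0^{-T}\n/|F_0^{-T}\n|$ be the deformed normal, and put
$$\gamma=m\cdot\tau m+\min\{t\cdot\tau t\;:\;|t|=1,\ t\cdot m=0\}.$$
So $\gamma$ is the normal stress plus the least tangential stress. Finally, let
$$\gap(u_0)=J(u_0)-\sup_VJ^*(V).$$

\begin{thm}\label{main}
The functional $J^*$ is concave, and $\inf_UJ\ge\sup_VJ^*(V)$. Let $u_0$ be a regular equilibrium and let $\varepsilon=\|u_0\|_{C^2(\overline\Omega)}$.
\begin{enumerate}
\item[(i)] If $\gamma<0$ at some point of $\Gamma_1$, then $\gap(u_0)>0$.
\end{enumerate}
Moreover, there are $\varepsilon_0,C_0>0$, depending only on $\Omega,\Gamma_0,W$, such that for $\varepsilon\le\varepsilon_0$ the field $u_0$ is the unique minimizer of $J$ and the following hold.
\begin{enumerate}
\item[(ii)] If $\gamma\ge C_0|\hat f|^2$ on $\Gamma_1$, then
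$$J(u_0)=\min_{u\in U}J(u)=\sup_VJ^*(V).$$
If in addition $\overline\Gamma_0\cap\Gamma_1=\emptyset$, the supremum is attained.
\item[(iii)] In all cases, $\gap(u_0)\le C_0\,\varepsilon^{7/2}$.
\item[(iv)] For each $\kappa>0$ there are $c_\kappa,\varepsilon_\kappa>0$, independent of $u_0$, such that if $\min_{\Gamma_1}\gamma\le-\kappa\varepsilon$ and $\varepsilon\le\varepsilon_\kappa$, then $\gap(u_0)\ge c_\kappa\,\varepsilon^{7/2}$.
\end{enumerate}
In particular, if $\hat f=0$ and $\varepsilon\le\varepsilon_0$, there is no duality gap if and only if $\sigma$ is positive semidefinite on $\Gamma_1$.
\end{thm}

The last assertion follows from (i) and (ii), since $\hat f=0$ gives $\tau m=0$ on $\Gamma_1$. The proof of the remaining ones has four parts.

\subsection{Weak duality and the relative energy}

Each infimum in \eqref{dual} is an infimum of affine functions of $V$, so $J^*$ is concave. Call these infima $h_0(x)$ and $h_1(x)$. They are measurable, being upper semicontinuous functions of $(x,f(x))$ and $(x,\hat f(x))$, and they are bounded above. We may assume they are integrable. If $u$ is smooth and vanishes near $\overline\Gamma_0$, then
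$$\int_\Omega\Div V(x,u,\nabla u)\,dx\ge\int_{\Gamma_1}(h_1+\hat f\cdot u)\,d\Gamma+\int_{\Gamma_0}V(x,0,0)\cdot\n\,d\Gamma .$$
Since $W^{1,4}\subset C(\overline\Omega)$, truncation and mollification show that such fields are dense in $U$. Both sides are continuous on $U$, so the inequality holds on $U$. Adding the integral of $W-f\cdot u-\Div V\ge h_0$, we obtain $J(u)\ge J^*(V)$.

Given a regular equilibrium, we use the variables $w=u-u_0$ and $Y=\nabla w$, and define
$$\E(x,Y)=W(F_0+Y)-W(F_0)-P_0:Y .$$
By \eqref{bvp}, $J(u_0+w)-J(u_0)=\int_\Omega\E(x,\nabla w)\,dx$. The flux $V_0=P_0^Tw$ satisfies $\Div V_0=P_0:Y-f\cdot w$, and $V_0\cdot\n=\hat f\cdot w$ on $\Gamma_1$. Hence, for every flux $V=V(x,w,Y)$,
\begin{equation}\label{red}
J^*(V_0+V)-J(u_0)=\int_\Omega\inf_{w,Y}\{\E-\Div V\}\,dx+\int_{\Gamma_1}\inf_{w,Y}V\cdot\n\,d\Gamma+\int_{\Gamma_0}V(x,0,0)\cdot\n\,d\Gamma .
\end{equation}

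\subsection{Geometric rigidity by pointwise inequalities}

For functions $\mathcal A,\mathcal B$ of $(x,u,G)$ we write $\mathcal A\preceq\mathcal B$ if there is a flux $V$ such that, for all $u$ and $G$,
$$\mathcal A\le\mathcal B+\Div V\ \text{ in }\Omega,\qquad V\cdot\n\le0\ \text{ on }\Gamma_1,\qquad V(x,0,0)=0 .$$
This relation is transitive, and it is preserved by sums and by multiplication by positive constants.

We need a weight $\varphi\in C^2(\overline\Omega)$ such that
\begin{equation}\label{weight}
0\le\varphi\le1,\qquad\{\varphi=0\}=\Gamma_1,\qquad\nabla\varphi\ne0\text{ on }\overline\Omega,\qquad p:=-\frac{\nabla\varphi}{|\nabla\varphi|}=\n\text{ on }\Gamma_1 .
\end{equation}
To obtain it, push $\Gamma$ outwards by a small smooth non-negative function vanishing exactly on $\Gamma_1$. This gives a smooth domain $\Omega'\supset\Omega$. By \cite[Lemma 1.1]{FI}, for any ball compactly contained in $\Omega'$ there is a function in $C^2(\overline{\Omega'})$ which is positive in $\Omega'$, vanishes on $\partial\Omega'$, and has no critical point in $\overline{\Omega'}$ outside that ball. We take the ball in $\Omega'\setminus\overline\Omega$ and normalize. Note that $|\{\varphi\le\delta\}|\le C\delta$.

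We write $\Pi=I-p\otimes p$ and $d_1=\dist(\cdot,\Gamma_1)$.

\begin{prop}\label{rig}
Let $\Omega$ be a bounded $C^2$ domain with a weight satisfying \eqref{weight}. For $0<\delta\le1$ let $k_\delta=\delta^{4/3}1_{\{\varphi\le2\delta\}}$. Then
\begin{eqnarray}
|u|^2+\varphi|G|^2&\preceq&C\,D(G),\label{ra}\\
\delta^{2/3}|G|^2&\preceq&C\,(D(G)+k_\delta),\label{rb}\\
d_1|G|^2&\preceq&C\,(D(G)+k_\delta).\label{rc}
\end{eqnarray}
The flux in \eqref{ra} may be chosen with $V\cdot\n\le-|u|^2$ on $\Gamma_1$. The constant $C$ depends only on upper bounds for $\|\varphi\|_{C^2}$, $1/\min|\nabla\varphi|$ and the diameter of $\Omega$.
\end{prop}

The proof uses a function of the displacement which is strictly subharmonic on every plane, and yet almost constant in one direction.

\begin{lem}\label{theta}
There are absolute constants $M_0\ge1$ and $C$ with the following property. For $M\ge M_0$ there is a function $\Theta_M(u;p)$ of $u\in\R^3$ and of a unit vector $p$, whose $u$-gradient $\nabla\Theta_M$ is $C^1$ in $(u,p)$, such that for all unit vectors $q$
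\begin{gather*}
\nabla^2\Theta_M:(I-q\otimes q)\ge\tfrac12|u|,\qquad|p\cdot\nabla\Theta_M|\le CM^{-2}|u|^2,\\
|\nabla^2\Theta_M|\le CM|u|,\qquad|\nabla\Theta_M|+|\partial_p\nabla\Theta_M|\le CM|u|^2 .
\end{gather*}
\end{lem}

\begin{proof}
For $v\in p^\perp$ and $z\in\R$ let
$$\theta(v,z)=\left\{\begin{array}{ll}|v|^3,&|v|\ge|z|,\\[1mm]
\frac18\left(3|v|^4/|z|+6|v|^2|z|-|z|^3\right),&|v|<|z|.\end{array}\right.$$
The functions $r^3$ and $(3r^4+6r^2-1)/8$ agree to second order at $r=1$. Hence $\theta$ is $C^2$ and positively homogeneous of degree three. The eigenvalues of $\nabla_v^2\theta$ are at least $\frac32\max(|v|,|z|)\ge|(v,z)|$. Since $\partial_z\theta=0$ for $|v|\ge|z|$, we have $|\partial_z\theta|\le Cz^2$ and $|\nabla\partial_z\theta|\le C|z|$.

Put $\Theta_M=M^{-2}\theta(M\Pi u,p\cdot u)$. Then $\nabla^2\Theta_M\ge|u|\Pi-CM^{-1}|u|I$. As $\Pi:(I-q\otimes q)\ge1$, the first inequality follows for large $M$. The other bounds on $u$-derivatives are immediate. The assertions about $p$ follow from $\nabla\Theta_M(Qu;Qp)=Q\nabla\Theta_M(u;p)$ for $Q\in SO(3)$.
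\end{proof}

\begin{proof}[Proof of Proposition \ref{rig}]
Given $G$, let $I+G_*$ be a rotation nearest to $I+G$, with axis $q$. Then
\begin{equation}\label{near}
|G-G_*|\le D^{1/2},\qquad|G_*|\le2|G|,\qquad|\cof(I+G)-I-G|\le D^{1/2},
\end{equation}
and, by the normal form of a rotation,
\begin{equation}\label{rot}
-2\sym G_*=G_*^TG_*=\tfrac12|G_*|^2(I-q\otimes q),\qquad\cof G_*=\tfrac12|G_*|^2\,q\otimes q .
\end{equation}
Below, $\Theta_M$ is evaluated at $(u;p(x))$, and $b_\delta=\delta^{-1}1_{\{\varphi\le\delta\}}$.

\medskip\noindent\emph{Step 1: the displacement.} Let
$$Z=\nabla_u\big[(p\cdot u)|u|^2+24\,\Theta_M\big].$$
We fix $M$ so large that $p\cdot Z\ge|u|^2/2$. The Hessian of $(p\cdot u)|u|^2$ has operator norm at most $6|u|$, so $\nabla_uZ:(I-q\otimes q)\ge0$. By \eqref{near} and \eqref{rot}, $\nabla_uZ:G\le C|u|D^{1/2}$. Thus, for a positive increasing function $\omega=\omega(\varphi)$,
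$$\Div(-\omega Z)=\omega'|\nabla\varphi|\,p\cdot Z-\omega\dv_xZ-\omega\,\nabla_uZ:G\ge(c\,\omega'-C\omega)|u|^2-\omega D .$$
Take $\omega=e^{\Lambda\varphi}(2-e^{-\varphi/\delta})$. Then $1\le\omega\le2e^\Lambda$ and $\omega'\ge\Lambda\omega+\delta^{-1}e^{-\varphi/\delta}$. For a fixed large $\Lambda$ we obtain, for every $\delta>0$,
\begin{equation}\label{s1}
(1+b_\delta)|u|^2\preceq CD .
\end{equation}
After multiplication by a constant, the flux satisfies $V\cdot\n\le-|u|^2$ on $\Gamma_1$.

For $0\le a\in C^1(\overline\Omega)$ consider the flux $V_a=a\,(\cof(I+G)-I)^Tu$. The Piola identity and \eqref{near} give
\begin{eqnarray}\label{cacc}
\Div V_a&=&a\,(\cof(I+G)-I):G+u\cdot(\cof(I+G)-I)\nabla a\nonumber\\
&\ge&\frac a2|G|^2-\frac a2D+u\cdot G\nabla a-|\nabla a||u|D^{1/2}.
\end{eqnarray}
Hence $\Div(V_\varphi-\frac12|u|^2\nabla\varphi)\ge\frac12\varphi|G|^2-C(D+|u|^2)$. On $\Gamma_1$ the normal component of this flux is $\frac12|\nabla\varphi||u|^2$. Adding a large multiple of the flux in \eqref{s1} proves \eqref{ra}, with the stated boundary inequality.

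\medskip\noindent\emph{Step 2: the gradient outside a layer.} Fix a smooth non-increasing $\chi$ with $\chi=1$ on $[0,\frac12]$ and $\chi=0$ on $[1,\infty)$. Let $a=1-\chi(\varphi/\delta)$. Then $\nabla a=-\ell p$, where $\ell$ is $C^1$ and
$$0\le\ell\le Cb_\delta,\qquad|\Pi\nabla\ell|\le Cb_\delta,\qquad|p\cdot\nabla\ell|\le C\delta^{-1}b_\delta .$$
For a constant $L$ to be chosen, consider
$$V=V_a-\ell\,(p\cdot u)\Pi u-L\,\ell\,\nabla\Theta_M,\qquad M=M_0\delta^{-1/6}.$$
This flux vanishes near $\Gamma_1$. The divergence of its second term is
$$-\ell\,[\,p\cdot G\Pi u+(p\cdot u)\,\Pi:G\,]+O(b_\delta|u|^2).$$
We add this to the term $-\ell\,u\cdot Gp$ of \eqref{cacc}. The skew part of $G$ cancels, because
$$u\cdot Gp+p\cdot G\Pi u+(p\cdot u)\,\Pi:G=2\,\Pi u\cdot(\sym G)p+(p\cdot u)\tr G .$$
By \eqref{near} and \eqref{rot}, the modulus of this expression is at most $C_1|u|(|G_*|^2+D^{1/2})$, with $C_1$ absolute. For the third term, Lemma \ref{theta} and \eqref{rot} yield
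$$\Div(-\ell\,\nabla\Theta_M)\ge\frac18\ell\,|u||G_*|^2-Cb_\delta\left(M|u|D^{1/2}+(M+\delta^{-1}M^{-2})|u|^2\right).$$
With $L=8C_1$ the terms in $\ell|u||G_*|^2$ cancel. Moreover,
$$b_\delta|u|D^{1/2}\le\delta^{-1/2}(b_\delta|u|^2+D),\qquad M\delta^{-1/2}+\delta^{-1}M^{-2}\le C\delta^{-2/3}.$$
Therefore $\Div V\ge\frac a2|G|^2-C\delta^{-2/3}(D+b_\delta|u|^2)$. From this and \eqref{s1},
\begin{equation}\label{s2}
\delta^{2/3}1_{\{\varphi\ge\delta\}}|G|^2\preceq CD .
\end{equation}

\medskip\noindent\emph{Step 3: the gradient inside the layer.} Let $\tilde\chi=\chi(\varphi/(2\delta))$ and $V=-\tilde\chi\,\Pi u$. Then $V\cdot\n=0$ on $\Gamma_1$. Since $\Pi\nabla\tilde\chi=0$ and $-\Pi:G_*\ge|G_*|^2/4$,
$$\Div V\ge\tilde\chi\left(\tfrac14|G_*|^2-CD^{1/2}-C|u|\right).$$
We multiply by $\delta^{2/3}$, and use $|G|^2\le2|G_*|^2+2D$ and Young's inequality. This gives
$$\delta^{2/3}1_{\{\varphi\le\delta\}}|G|^2\preceq C(D+|u|^2+k_\delta).$$
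Together with \eqref{s1} and \eqref{s2}, it proves \eqref{rb}.

\medskip\noindent\emph{Step 4: the weight $d_1$.} For every $\eta>0$,
$$|u||G|\le\eta^{1/6}\left(\eta^{2/3}|G|^2+\eta^{-1}|u|^2\right).$$
On $\{\varphi\le\delta\}$ we use this with $\eta=\delta$, and apply \eqref{rb} and \eqref{s1}. On the sets $\{\eta\le\varphi\le2\eta\}$, for $\eta=2^j\delta\le1$ and $j\ge0$, we apply \eqref{s2} with $\eta$ and \eqref{s1} with $2\eta$. The sum of the factors $\eta^{1/6}$ is bounded independently of $\delta$, so that
$$|u||G|\preceq C(D+k_\delta).$$
By mollifying $(d_1-\delta/2)_+$, choose a smooth $a\ge0$ which vanishes on $\Gamma_1$, with $|\nabla a|\le1$ and $|a-d_1|\le\delta$. Then \eqref{cacc} gives
$$a|G|^2\preceq C(D+|u||G|+|u|^2)\preceq C(D+k_\delta).$$
Since $d_1\le a+\delta^{2/3}$, \eqref{rc} follows from \eqref{rb}.
\end{proof}

\subsection{Exactness and the upper bound for the gap}

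Let $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ will be decreased finitely many times. In this part the constants depend only on $\Omega,\Gamma_0,W$. We have $\|\tau\|_{C^1}\le C\varepsilon$.

Write $Y=GF_0$ and $F=F_0+Y=(I+G)F_0$. Direct expansion gives
\begin{equation}\label{id}
\E=\left[W(F)-W(F_0)-\tfrac12\sigma:(F^TF-F_0^TF_0)\right]+\tfrac12\tau:G^TG .
\end{equation}
Near $SO(3)$, $W$ is a $C^2$ function of $F^TF$, and this function is uniformly convex by \eqref{coer}. So, for $F$ in a fixed small neighbourhood of $SO(3)$, the bracket is at least $c|F^TF-F_0^TF_0|^2\ge c'D(G)$. Outside that neighbourhood, \eqref{coer} gives $W(F)\ge c(1+|F|^2+|\cof F|^2)$, while the other terms in the bracket are bounded by $C\varepsilon(1+|F|^2)$. Hence, for all $G$,
\begin{equation}\label{en}
\E\ge cD(G)+\tfrac12\tau:G^TG\ge cD(G)-C\varepsilon|G|^2 .
\end{equation}

Since $|Y-G|\le C\varepsilon|G|$, it follows that $\E\ge c\dist^2(I+Y,SO(3))-C\varepsilon|Y|^2$. The rigidity theorem of \cite{FJM}, combined with the boundary condition as in \cite{DNP}, gives
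$$\int_\Omega|\nabla w|^2dx\le C\int_\Omega\dist^2(I+\nabla w,SO(3))\,dx\qquad\text{for all }w\in U .$$
Thus $u_0$ is the unique minimizer of $J$.

We now pass to the deformed body $\Omega_0=y_0(\Omega)$, where $y_0=x+u_0$ is a $C^2$ diffeomorphism. The change of variables $(x,u)\mapsto(\xi,w)=(y_0(x),u-u_0(x))$ preserves $2$-forms with $C^1$ coefficients, and $G=YF_0^{-1}$ is the gradient of $w$ with respect to $\xi$. Proposition \ref{rig} applies on $\Omega_0$ with the weight $\varphi\circ y_0^{-1}$, and its constants are uniform in $u_0$. For the rest of this part, $\varphi,p,\Pi,d_1$ and $\preceq$ refer to $\Omega_0$.

Let $j=\det F_0\in[\frac12,2]$. Identity \eqref{red}, applied to the negative of the flux in the definition of $\preceq$, shows that for a bounded function $k$
\begin{equation}\label{crit}
-k(\xi)\preceq\E/j\qquad\text{implies}\qquad\gap(u_0)\le\int_{\Omega_0}k\,d\xi .
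\end{equation}

\begin{proof}[Proof of (iii)]
By \eqref{en} and \eqref{rb}, for a fixed small $c'>0$,
$$(c'\delta^{2/3}-C\varepsilon)|G|^2-Ck_\delta\preceq\E/j .$$
Choose $\delta^{2/3}=C\varepsilon/c'$. Then \eqref{crit} gives $\gap(u_0)\le C\delta^{7/3}\le C_0\varepsilon^{7/2}$.
\end{proof}

\begin{proof}[Proof of (ii)]
On $\overline\Omega_0$ put $T=\tau p$, and split $\tau=\tau'+\tau''$, where
$$\tau'=\Pi\tau\Pi+(p\cdot T)\Pi,\qquad\tau''=T\otimes p+p\otimes T-(p\cdot T)I .$$
Since $p=m$ on $y_0(\Gamma_1)$, the least eigenvalue of $\tau'$ on $p^\perp$ extends $\gamma$. We denote it again by $\gamma$. Then $\tau':G^TG\ge\gamma|G\Pi|^2$.

By \eqref{rot}, the quadratic form $\frac12\tau'':G^TG+T\cdot(\cof G)p$ vanishes at $G_*$. By \eqref{near}, its modulus at $G$ is therefore at most $C|T||G|D^{1/2}$. Also $|G_*\Pi|^2\ge|G_*|^2/2$, whence $|G|^2\le C(|G\Pi|^2+D)$. Inserting these facts in \eqref{en} and using Young's inequality, we find
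$$\E\ge\frac c2D+\frac12\left(\gamma-C_2|T|^2\right)|G\Pi|^2-T\cdot(\cof G)p .$$
On $y_0(\Gamma_1)$ we have $|T|=|\hat f|/|F_0^{-T}\n|\le2|\hat f|$. If $C_0\ge4C_2$, the function $\gamma-C_2|T|^2$ is non-negative there. Its Lipschitz constant is at most $C\varepsilon$, so it is at least $-C\varepsilon d_1$ in $\Omega_0$.

Next let $\psi=\varphi T/(j|\nabla\varphi|)$. The flux $(\cof G)^T\psi$ vanishes on $y_0(\Gamma_1)$, and
$$\Div[(\cof G)^T\psi]=\nabla\psi:\cof G=-T\cdot(\cof G)p/j+O(\varepsilon\varphi|G|^2).$$
As $\varphi\le Cd_1$, we arrive at
$$\frac c4D-C\varepsilon\,d_1|G|^2\preceq\E/j .$$
For small $\varepsilon_0$, \eqref{rc} now yields $-k_\delta\preceq\E/j$ for every $\delta\in(0,1]$. Letting $\delta\to0$ in \eqref{crit}, we get $\gap(u_0)=0$.

If $\overline\Gamma_0\cap\Gamma_1=\emptyset$, then $d_1\le C\varphi$. In this case \eqref{ra} gives $0\preceq\E/j$, and the supremum is attained.
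\end{proof}

\subsection{The lower bound for the gap}

When $u_0$ is a minimizer, no displacement has lower energy. We shall construct a statistical family of pieces of displacements which has lower mean energy, and for which the divergence theorem still holds with every flux.

Consider a finite directed graph. To each vertex $i$ we attach a Lipschitz map $v_i:\overline\Omega\to\R^3$ vanishing on $\Gamma_0$. To each edge $e$ we attach Lipschitz functions $g_e^-\le g_e^+$ on $\overline\Omega$, and we put $\rho_e=g_e^+-g_e^-$. We require that:
\begin{enumerate}
\item[(a)] $\sum_e\rho_e=1$, and the maps at the two ends of $e$ coincide wherever $\rho_e=0$;
\item[(b)] at each vertex, the sum of $g_e^+$ over incoming edges minus the sum of $g_e^-$ over outgoing edges is constant.
\end{enumerate}
For an edge $e$ from $i$ to $i'$, and $r\in[0,1]$, let
$$w_e=(1-r)v_i+rv_{i'},\qquad g_e=(1-r)g_e^-+rg_e^+ .$$
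Where $\rho_e>0$, let
$$Y_e=\nabla_xw_e-\rho_e^{-1}(v_{i'}-v_i)\otimes\nabla_xg_e .$$
This is the $x$-gradient of $w_e$ taken with $g_e$ held fixed.

\begin{lem}\label{net}
If (a) and (b) hold and the $Y_e$ are bounded, then
$$\gap(u_0)\ge-\sum_e\int_0^1\!\!\int_\Omega\rho_e\,\E(x,Y_e)\,dx\,dr .$$
\end{lem}

\begin{proof}
Let $V(x,w,Y)$ be a flux, with $2$-form $\beta$. Put $\Phi_e(r,x)=(x,w_e)$, and let $\beta_i$ be the pull-back of $\beta$ by $x\mapsto(x,v_i(x))$. Where $\rho_e>0$ we have $dw_e=Y_e\,dx+\rho_e^{-1}(v_{i'}-v_i)\,dg_e$. Hence
$$dg_e\wedge\Phi_e^*d\beta=\rho_e\Div V(x,w_e,Y_e)\,dr\wedge dx .$$
Where $\rho_e=0$ the left side vanishes, since it contains no $dr$. In the same way, $dg_e\wedge\Phi_e^*\beta=\rho_e\,V\cdot\n\,dr\wedge d\Gamma$ on $[0,1]\times\Gamma$, with $Y_e$ computed from tangential derivatives. Stokes' theorem for Lipschitz maps, applied to $dg_e\wedge\Phi_e^*\beta$ on $[0,1]\times\Omega$, gives
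$$\int_0^1\!\!\int_\Omega\rho_e\Div V\,dx\,dr-\int_0^1\!\!\int_\Gamma\rho_e\,V\cdot\n\,d\Gamma\,dr=\int_\Omega dg_e^-\wedge\beta_i-\int_\Omega dg_e^+\wedge\beta_{i'} .$$
By (b), the right sides add up to zero.

By (a), each infimum in \eqref{red} is at most the corresponding average over $(e,r)$ with weights $\rho_e\,dr$. On $\Gamma_0$ the average of $V\cdot\n$ equals $V(x,0,0)\cdot\n$. All terms containing $V$ therefore cancel, and the lemma follows.
\end{proof}

\begin{proof}[Proof of (i) and (iv)]
Let $d=\dist(\cdot,\Gamma)$. Take a small ball $\mathcal O$ centred on $\Gamma_1$, whose double $2\mathcal O$ does not meet $\Gamma_0$. Take smooth cut-off functions $\zeta_1,\zeta$ with values in $[0,1]$, supported in $\mathcal O$ and $2\mathcal O$, and equal to one on $\frac12\mathcal O$ and $\mathcal O$ respectively. For a constant $\alpha>0$ and small $s>0$, put
$$\delta=s^6,\qquad h=(\delta\zeta_1-\alpha d)_+,\qquad N=(2s^3+4s^5)^{-1}.$$
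Let $X$ be a smooth function on $\overline\Omega$. In this proof $t,m$ denote smooth orthonormal fields on $2\mathcal O\cap\overline\Omega$. They will be chosen below so that, for some $\gamma_0>0$ and $\vartheta\in(0,1]$,
\begin{equation}\label{frame}
t\cdot\tau t+m\cdot\tau m\le-\gamma_0,\qquad|\nabla X-F_0^Tt|+|\alpha\nabla d+F_0^Tm|\le\vartheta\qquad\text{on }\{h>0\}.
\end{equation}

The graph is a triangle with a tail at each corner. Its six vertex maps are
$$A_\pm=\pm sh\,t,\qquad B=-2h\,m,\qquad A_\pm'=\pm s\delta\zeta\,t,\qquad B'=-2\delta\zeta\,m .$$
On each edge we use a parameter $z$ which is affine in $r$:
$$\begin{array}{c|c|c|c|c}
e&\text{edge}&z&w_e&g_e/N\\\hline
0&A_-\to A_+&-sh\to sh&z\,t&s^{-4}z-X\\
1&A_+\to B&0\to2h&s(h-z/2)\,t-z\,m&z/s-sh/2-X\\
2&B\to A_-&2h\to0&-s(h-z/2)\,t-z\,m&-z/s+sh/2-X\\
3_\pm&A_\pm\to A_\pm'&h\to\delta&\pm sz\zeta\,t&(s^{-3}+s/2)z\\
4&B\to B'&h\to\delta&-2z\zeta\,m&(4/s-s)z
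\end{array}$$
The end points agree with the vertex maps because $\zeta h=h$. At $A_+$, $B$ and $A_-$, the incoming value of $g/N$ and the sum of the outgoing values are both equal to
$$s^{-3}h-X,\qquad2h/s-sh/2-X,\qquad sh/2-X,$$
respectively. At the other three vertices $g$ is constant. This proves (b). Condition (a) follows from the table, since
$$\sum_e\rho_e=N\left[2s^{-3}h+4h/s+(2s^{-3}+4/s)(\delta-h)\right]=1 .$$

We estimate the energy edge by edge. The constants may depend on the ball, the cut-off functions and the fields, unless stated otherwise.

On the tails, holding $g_e$ fixed means holding $z$ fixed. So $|Y_{3_\pm}|\le Cs^7$ and $|Y_4|\le Cs^6$, while $\rho_4\le2s^2$. On edge $0$ we have $\nabla z=s^4\nabla X$, so $|Y_0|\le Cs^4$, and $\rho_0$ vanishes outside a set of volume $Cs^6$. Since $\E\le C|Y|^2$ for small $Y$, these four edges contribute at most $Cs^{14}$.

On edges $1$ and $2$ we have $\nabla z=\pm s\nabla X+\frac12s^2\nabla h$, with the upper sign for edge $1$. Hence
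$$Y_e=\pm s\,(t\otimes\nabla h-m\otimes\nabla X)-\frac{s^2}2(t\otimes\nabla X+m\otimes\nabla h)\mp\frac{s^3}4\,t\otimes\nabla h+O(s^6).$$
Let $R=\exp(\pm s(t\otimes m-m\otimes t))$. By \eqref{frame}, for small $s$,
$$Y_e=(R-I)F_0+Q,\qquad|Q|\le C_3\,s(\vartheta+s^2),$$
where $C_3$ depends only on a bound for $F_0$. Frame indifference gives $W(F_0+Y_e)=W(F_0+R^TQ)$. Therefore
$$\E(x,Y_e)\le(1-\cos s)(t\cdot\tau t+m\cdot\tau m)+s|P_0||Q|+C_4|Q|^2,$$
where $C_4$ is a bound for $D^2W$ near $F_0(\overline\Omega)$. It follows that $\E(x,Y_e)\le-\gamma_0s^2/4$, provided
\begin{equation}\label{small}
\|P_0\|_\infty(\vartheta+s^2)+(\vartheta+s^2)^2\le c_1\gamma_0 .
\end{equation}
Here $c_1>0$ depends only on $C_3$ and $C_4$. Finally, $\rho_1=\rho_2=2Nh/s$ and $\int_\Omega h\,dx\ge c\delta^2$, so $\int_\Omega\rho_1\,dx\ge cs^8$. Lemma \ref{net} now gives
\begin{equation}\label{low}
\gap(u_0)\ge c\,\gamma_0s^{10}-Cs^{14}.
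\end{equation}

To prove (i), note that $\Gamma_1$ is the closure of its relative interior. Choose a point $x_0$ of that interior with $\gamma(x_0)=-2\gamma_0<0$. Let $m$ be the deformed normal at $x_0$ and let $t$ realize the minimum in $\gamma(x_0)$, both regarded as constant fields. Put $X=t\cdot F_0(x_0)x$ and $\alpha=|F_0(x_0)^Tm|$. If $\mathcal O$ is a sufficiently small ball centred at $x_0$, then \eqref{frame} holds with $\vartheta$ as small as we please. We fix the ball so that \eqref{small} holds for all small $s$. The right side of \eqref{low} is then positive for small $s$.

To prove (iv), take $\alpha=1$ and $m=-\nabla d$. Near the ball, let $X$ be the signed geodesic distance in $\Gamma$ from a smooth curve, extended constantly along normals, and let $t=\nabla X/|\nabla X|$. Then $|\nabla X|=1+O(d)$, so we may take $\vartheta=C(\varepsilon+s^6)$.

Recall that $\|\tau\|_{C^1}\le C\varepsilon$, and that the deformed normal is $\n+O(\varepsilon)$. The set of unit tangent vectors over $\Gamma_1$ is compact. Hence there is a finite list of balls and curves, depending on $\kappa$ but not on $u_0$, such that \eqref{frame} holds for one of them with $\gamma_0=\kappa\varepsilon/2$. The constants in \eqref{low} are thus independent of $u_0$. Choose $s^4=c_2\varepsilon$, with $c_2>0$ small depending on $\kappa$. For small $\varepsilon$, \eqref{small} holds and \eqref{low} gives $\gap(u_0)\ge c_\kappa\varepsilon^{7/2}$.

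This completes the proof of Theorem \ref{main}.
\end{proof}

\begin{obe}\label{local}
In the last construction $|w_e|+|Y_e|\le Cs$. So the gap in (i) persists if the infima in \eqref{dual} are restricted to any fixed neighbourhood of $(u_0(x),\nabla u_0(x))$. A constraint such as $|u_{i,j}|<1/8$ in \cite{Bo} does not remove it, and neither does polyconvexity of $W$.
\end{obe}

\begin{obe}\label{Kd}
For the material \eqref{svk} there is a sufficient condition at large strains, in which the constant $K$ of \cite{Bo} is replaced by a multiple of the distance to the unclamped surface. Let $u_0$ be any regular equilibrium for which $y_0$ is injective on $\overline\Omega$. There is $K>0$ such that
$$\tau+K\dist\big(y_0(x),y_0(\Gamma_1)\big)\,I\ge0\ \text{ in }\Omega\qquad\text{implies}\qquad J(u_0)=\min_UJ=\sup_VJ^*(V).$$
The constant $K$ depends only on $\lambda,\mu$, the sets $y_0(\Omega)$ and $y_0(\Gamma_1)$, and bounds for $F_0^{\pm1}$. Indeed, for $\det F>0$ the bracket in \eqref{id} is at least $\frac\mu4|F^TF-F_0^TF_0|^2\ge cD(G)$, with no smallness assumption. The claim then follows from \eqref{rc} and \eqref{crit}.
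\end{obe}

\section{The duality principle for general loads}

When $\overline\Gamma_0$ meets $\Gamma_1$, or the loads are only square integrable, a regular equilibrium need not exist. The dual principle is nevertheless exact to leading order, whatever the sign of the stress.

Let $H=D^2W(I)$, acting on symmetric matrices, and $e(v)=\sym\nabla v$. Let $J_\varepsilon$ and $J_\varepsilon^*$ be the primal and dual functionals for the loads $\varepsilon f$ and $\varepsilon\hat f$.

\begin{thm}\label{gen}
For all $f\in L^2(\Omega;\R^3)$ and $\hat f\in L^2(\Gamma_1;\R^3)$,
$$\lim_{\varepsilon\to0}\varepsilon^{-2}\sup_VJ_\varepsilon^*(V)=\lim_{\varepsilon\to0}\varepsilon^{-2}\inf_UJ_\varepsilon=J_{\rm lin},$$
where $J_{\rm lin}$ is the minimum of
$$\frac12\int_\Omega He(v):e(v)\,dx-\int_\Omega f\cdot v\,dx-\int_{\Gamma_1}\hat f\cdot v\,d\Gamma$$
over $v\in H^1(\Omega;\R^3)$ vanishing on $\Gamma_0$.
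\end{thm}

The convergence of the primal values is the linearization theorem of Dal Maso, Negri and Percivale \cite{DNP}. The new assertion is that the concave dual has the same limit.

\begin{proof}
We test $J_\varepsilon$ with $\varepsilon v$, where $v$ is smooth and vanishes on $\Gamma_0$. By density, $\limsup\varepsilon^{-2}\inf J_\varepsilon\le J_{\rm lin}$. In view of weak duality, it remains to bound the dual value from below.

Let $S_0$ be the stress of the linear problem, so that $J_{\rm lin}=-\frac12\int_\Omega H^{-1}S_0:S_0\,dx$. We claim that $(S_0,-f,\hat f)$ is a limit in $L^2(\Omega)\times L^2(\Omega)\times L^2(\Gamma_1)$ of triples $(S,\dv S,S\n)$, with $S$ symmetric and smooth on $\overline\Omega$. Suppose that $L^2$ fields $(A,v,z)$, with $A$ symmetric, satisfy
$$\int_\Omega(A:S+v\cdot\dv S)\,dx-\int_{\Gamma_1}z\cdot S\n\,d\Gamma=0$$
for all such $S$. Then $A=e(v)$, and $v\in H^1$ by Korn's theorem. Integration by parts gives $v=z$ on $\Gamma_1$ and $v=0$ on $\Gamma_0$. By the weak form of the linear problem, this functional also vanishes on $(S_0,-f,\hat f)$. The claim follows from the Hahn--Banach theorem.

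Fix a smooth symmetric $S$ and $\eta\in(0,\frac12)$. Write $E=\sym G+\frac12G^TG$. Near $SO(3)$ we have $W(I+G)=\frac12HE:E+o(|E|^2)$. Outside any neighbourhood of $SO(3)$, \eqref{coer} gives $W\ge c|E|$. Hence, for small $\varepsilon$ and all $G$,
$$(1-\eta)W(I+G)-\varepsilon S:E\ge-\frac{\varepsilon^2}{2(1-2\eta)}H^{-1}S:S .$$
By \eqref{coer}, \eqref{ra} and \eqref{rb}, there is $\eta'>0$, independent of $S$, $\varepsilon$ and $\delta$, and for each $\delta\in(0,1]$ a flux $V'$ vanishing at $(u,G)=(0,0)$, such that
$$\eta W+\Div V'\ge\eta'\left(\delta^{2/3}|G|^2+|u|^2\right)-Ck_\delta,\qquad V'\cdot\n\le-\eta'|u|^2\ \text{ on }\Gamma_1 .$$
Choose $\eta'\delta^{2/3}=\varepsilon(1+\|S\|_\infty)$ and $V=\varepsilon Su-V'$. We use $S:G=S:E-\frac12S:G^TG$ in \eqref{dual} and minimize over $u$. Since $\int_\Omega k_\delta\,dx=O(\varepsilon^{7/2})$, we obtain
$$\varepsilon^{-2}J_\varepsilon^*(V)\ge-\frac{\int_\Omega H^{-1}S:S\,dx}{2(1-2\eta)}-\frac{\|f+\dv S\|_{L^2(\Omega)}^2+\|\hat f-S\n\|_{L^2(\Gamma_1)}^2}{4\eta'}-O(\varepsilon^{3/2}).$$
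We let $\varepsilon\to0$, then $S\to S_0$ as in the claim, and finally $\eta\to0$.
\end{proof}

\section{Conclusion}

For small regular equilibria, the only obstruction to a local concave duality principle lies on the unclamped surface. If that surface is free of traction, the classical positivity condition on the stress is needed there and nowhere else. When it fails, no null Lagrangian closes the gap, but the optimal dual bound still agrees with the minimal energy up to $O(\varepsilon^{7/2})$, and this exponent is sharp.

We have not decided the range $0\le\gamma<C_0|\hat f|^2$ on a loaded surface, nor treated domains with corners. The negative results concern bounds of the form \eqref{dual}, and do not exclude principles containing non-local terms.

\end{document}
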